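# How Much Oversampling CUR Decompositions Need When Rows and Columns Are Chosen Independently

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cross approximation $A\approx CU^\dagger R$ when the rows are chosen from $AA^T$ alone and the columns from $A^TA$ alone. Let $\nu_k$ be the squared ratio of the nuclear and Frobenius norms of the best rank-$k$ residual. For any prescribed singular values, every such rule with $k$ columns needs $\Omega(k+\nu_{k-1})$ rows to guarantee an intersection of rank $k$. If the rank exceeds $2k$, then $O(k+\nu_{2k})$ rows suffice. For singular values $j^{-\alpha}$, oversampling proportional to $k$ is therefore sufficient, uniformly in the rank, exactly when $\alpha>1$. For deterministic rules we also determine how much can be gained from any core computed from $U$ and the two Gram matrices, including truncated pseudoinverses. On $n\times n$ matrices with $r$ rows and $c$ columns, where $Kk\le c\le r\le n/16$ for an absolute constant $K$, the best worst-case factor relative to the optimal rank-$k$ Frobenius error is $\Theta(1+\sqrt{kn/(rc)})$.

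## 1. Introduction

A CUR decomposition approximates $A\in\mathbb R^{m\times n}$ by $CZR$, where $C=A(:,J)$ and $R=A(I,:)$. The cheapest standard core is $Z=U^\dagger$ with $U=A(I,J)$. Following Park and Nakatsukasa [12], we call this choice the CURCA. Its stabilized version, the SCURCA, uses $U_\epsilon^\dagger$, which discards the singular values of $U$ below $\epsilon$ before inverting.

A convenient way to obtain the indices is to run a column selection algorithm once on $A$ and once on $A^T$. Park and Nakatsukasa show that this can make $U$ nearly singular [12, §5.2]. They advise choosing the rows from the selected columns, and oversampling sufficiently when that cannot be done. Their general guideline is to oversample in proportion to the target rank $k$.

This work asks how much oversampling is sufficient when the two selections remain independent. The answer is governed by the effective rank of the residual,

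$$\nu_k=\frac{\big(\sum_{j>k}\sigma_j\big)^2}{\sum_{j>k}\sigma_j^2},$$

which can be far larger than $k$. For deterministic rules the nuclear norm in the numerator also limits the accuracy, however $U$ is regularized.

**Overview.** Section 2 defines independent selection and describes earlier work. Section 3 bounds the number of rows that the CURCA needs. Section 4 treats the SCURCA and more general cores. Section 5 evaluates the bounds for algebraic decay. Two technical lemmas are proved in the appendices.

**Notation.** Matrices are real and arithmetic is exact. We write $A=W\Sigma V^T$ for a compact SVD with singular values $\sigma=(\sigma_1\ge\dots\ge\sigma_d>0)$, and set $\sigma_j=0$ for $j>d$. Let

$$F_k=\Big(\sum_{j>k}\sigma_j^2\Big)^{1/2},\qquad N_k=\sum_{j>k}\sigma_j,$$

so that $\nu_k=N_k^2/F_k^2$ for $k<d$. We use $|A|=(A^TA)^{1/2}$, $[n]=\{1,\dots,n\}$, $\mathbf 1$ for the vector of ones, $\mathrm{Id}$ for the identity, and $\Pi_J=\mathrm{Id}(:,J)$. The symbols $K_0,K_1,K_2$ denote absolute constants.

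## 2. Background, Related Work and Contributions

**Definition 2.1.** A selection rule is *independent* if $I$ is a function of $AA^T$ and $J$ is a function of $A^TA$. Both functions may use the dimensions of $A$. In a randomized rule they may also use a shared random seed.

No limit is placed on computation. Examples include column pivoted QR or volume sampling applied separately to $A$ and $A^T$. When the singular values are distinct, DEIM [15] and leverage score sampling are independent rules too. Pivoting on two independent Gaussian sketches has the same distribution as an independent rule. Choosing or oversampling the rows by inspecting $C$, as in [12], is not independent, and our lower bounds do not apply to it.

**Existing work.** Dependent selection needs no oversampling. Zamarashkin and Osinsky [16] show that some $k\times k$ cross has Frobenius error at most $(k+1)F_k$, and Cortinovis and Kressner [4] find one deterministically. De Hoog and Hegland [5] extend this bound to oversampling with jointly sampled indices. Epperly [7, Theorem 10.8] compares weighted and unweighted cores. In [12], both accuracy and stability are controlled by $\|CU^\dagger\|_2$, under the assumption that $U$ has rank $k$.

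The closest lower bounds that we know are examples against particular independent rules. They appear in [4, §3.2] and [12, §§3.1, 5.2], and for a related interpolative decomposition in [17, Proposition A.1]. They leave open whether a better independent rule succeeds, and how many rows it needs. Huang [10] obtains an oversampling threshold in a different setting, with fixed indices and Gaussian noise.

Our summability condition resembles the one for recovering functions from point values [6, 9]. We borrow from [6] the idea of sparsifying the dominant subspace together with a damped tail. The other tools are spectral sparsification [1, 3], a barrier argument for principal submatrices [13], Kashin representations [11], and correlation matrices with a prescribed kernel [14].

**Contributions.** Our first result concerns the least number $r_*(\sigma,k)$ of rows with which some independent rule using $k$ columns guarantees $\operatorname{rank}U=k$ for all matrices with singular values $\sigma$. For $2k<d$ we prove

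$$\max\{k,\ \nu_{k-1}/K_1\}\ \le\ r_*(\sigma,k)\ \le\ \lceil K_2(k+\nu_{2k})\rceil. \tag{2.1}$$

The two sides agree up to constants whenever $F_{k-1}=O(F_{2k})$ or $\nu_{2k}=O(k)$. The lower bound covers randomized rules and needs no repeated singular values.

Our second result concerns deterministic rules with $r$ rows and $c\le r$ columns, and any core computed from $U$ and the Gram matrices. Over matrices whose singular values are bounded by $\sigma$, the best worst-case Frobenius error is

$$e(r,c)=\min_{0\le k\le c}\Big(F_k+\sqrt{\tfrac{k}{rc}}\,N_k\Big), \tag{2.2}$$

up to constant factors in the error and in $r$ and $c$. A weighted SCURCA attains it.

## 3. Oversampling for the CURCA with independent selection

### 3.1. How many rows are necessary

The matrices $W\Sigma\operatorname{diag}(s)V^T$ with $s\in\{\pm1\}^d$ all have the same Gram matrices. We first fix $W$, which determines the selected rows. We then build $V$ so that each column, with $k-1$ exceptions, vanishes on those rows for some choice of $s$.

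We begin with two lemmas. The first is proved in Appendix A.

**Lemma 3.1.** *There is an absolute constant $\eta\in(0,1/4]$ with the following property. For all integers $r\ge1$ and $M\ge r/\eta$, there is $B\in\mathbb R^{M\times(M-1)}$ with $B^TB=\mathrm{Id}$ and $B^T\mathbf 1=0$ such that, for every $I\subset[M]$ with $1\le|I|\le r$:*

1. *the system $B(I,:)z=\mathbf 1$ has a solution with $\|z\|_\infty\le3\sqrt{r/(\eta M)}$;*
2. *for every positive vector $\delta$ with $\max_l\delta_l\le6\min_l\delta_l$, there is $Y\succeq0$ with diagonal $\delta$ and $B(I,:)Y=0$.*

**Lemma 3.2.** *Let $K_1=1458/\eta$ and suppose that $\nu_0\ge K_1r$. There is $W\in\mathbb R^{m\times d}$ with orthonormal columns and $m\le d^2+d$ such that, for every $I$ with $|I|\le r$, some $X\succeq0$ satisfies*

$$X_{ll}=\sigma_l^2\quad(l\in[d]),\qquad W(I,:)X=0. \tag{3.1}$$

*Proof.* Put $h=2r/\eta$, so that $N_0\ge27\sqrt h\,F_0$. For $t\ge1$ let

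$$a_t=2^{-t}F_0/\sqrt h,\qquad \tilde G_t=\{l: a_t<\sigma_l\le2a_t\}.$$

The singular values above $F_0/\sqrt h$ sum to at most $\sqrt hF_0$. Those in classes $\tilde G_t$ with fewer than $h$ elements sum to at most $2\sqrt hF_0$. From now on, $t$ ranges over the remaining classes, whose singular values sum to at least $24\sqrt hF_0$.

Let $M_t$ be the largest power of two not exceeding $|\tilde G_t|$. Then $M_t\ge r/\eta$, and the singular values in $\tilde G_t$ sum to at most $4a_tM_t$. Hence

$$\Gamma:=\sum_ta_tM_t\ge6\sqrt hF_0.$$

Choose $G_t\subset\tilde G_t$ with $M_t-1$ elements. Let $G_0$ be the nonempty set of indices outside all the $G_t$, and put $\beta=\|\sigma(G_0)\|_2\le F_0$.

We now construct $W$. Let $q$ be the largest power of two not exceeding $d$, and let $\Omega=\mathbb F_q^2$. There are at most $d/h<q$ classes, so we can assign distinct elements $\alpha_t\in\mathbb F_q$ to them. Define $\pi_t:\Omega\to[M_t]$ by composing $(x,y)\mapsto x+\alpha_ty$ with a map $\mathbb F_q\to[M_t]$ whose fibers have equal size. Under the uniform measure on $\Omega$, the $\pi_t$ are uniform and pairwise independent.

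Index the rows of $W$ by $\Omega$ and by $|G_0|-1$ extra indices. Take $B_t$ from Lemma 3.1 with $M=M_t$, and set

$$W(\omega,G_t)=\sqrt{M_t/|\Omega|}\;B_t(\pi_t(\omega),:)\qquad(\omega\in\Omega),$$

with zeros in the extra rows. These columns are orthonormal by pairwise independence. They are also orthogonal to $w_0=\mathbf 1_\Omega/\sqrt{|\Omega|}$. For $W(:,G_0)$, take an orthonormal basis of the span of $w_0$ and the extra coordinate vectors, rotated so that $W(:,G_0)\sigma(G_0)=\beta w_0$.

Given $I$, let $I_t=\pi_t(I\cap\Omega)$, or any singleton if this set is empty. Lemma 3.1 gives $z_t$ with $B_t(I_t,:)z_t=\mathbf 1$ and $\|z_t\|_\infty\le3\sqrt{h/M_t}$. Define $f\in\mathbb R^d$ by

$$f(G_0)=\sigma(G_0),\qquad f(G_t)=-\frac{\beta a_t\sqrt{M_t}}{\Gamma}\,z_t.$$

The vector $Wf$ vanishes on the extra rows. On $I\cap\Omega$ it equals $|\Omega|^{-1/2}\beta\,(1-\sum_ta_tM_t/\Gamma)=0$.

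For $l\in G_t$ we have $|f_l|\le3\beta a_t\sqrt h/\Gamma\le a_t/2$, so $\sigma_l^2-f_l^2\in[\frac34a_t^2,4a_t^2]$. The second part of Lemma 3.1 gives $Y_t\succeq0$, supported on $G_t\times G_t$, with these diagonal entries and $W(I,:)Y_t=0$. Then $X=ff^T+\sum_tY_t$ satisfies (3.1). ∎

We now state the main lower bound.

**Theorem 3.3.** *Let $1\le k\le d$ and $k\le r\le\nu_{k-1}/K_1$. There are $m,n\le3d^2$ such that the following holds on the set $\mathcal M$ of $m\times n$ matrices with nonzero singular values exactly $\sigma$. For every independent rule, deterministic or randomized, with $|J|=k$ and $|I|\le r$:*

1. *for some $A\in\mathcal M$, with positive probability, a column of $U$ is zero while the corresponding column of $C$ is nonzero;*
2. *if the rule always selects rows with $\operatorname{rank}R\ge k$, then*
$$\sup_{A\in\mathcal M}\mathbb E\,\|A-CU^\dagger R\|_2=\infty.$$

The condition on $R$ concerns the row selection alone and is necessary for $\operatorname{rank}U=k$. The supremum is infinite although both the dimensions and the singular values are fixed.

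*Proof.* Apply Lemma 3.2 to $(\sigma_k,\dots,\sigma_d)$ to obtain $W_0$, and put $W=\mathrm{Id}_{k-1}\oplus W_0$. Let $\Theta$ be a Hadamard matrix whose order $d_0\in[d,2d)$ is a power of two. Set $n=k-1+dd_0$.

All matrices below have $AA^T=W\Sigma^2W^T$. Fix a set $I$ that the rule selects with probability $\theta>0$ on this Gram matrix. Take $X$ from (3.1) for the part of $I$ lying in $W_0$. Splitting terms if necessary, write $X=\sum_{a=1}^dx_ax_a^T$ with nonzero vectors $x_a$ in the range of $X$. Define

$$V_0\big((a,b),l\big)=\frac{x_a(l)\,\Theta(b,l)}{\sigma_l\sqrt{d_0}},\qquad a\in[d],\quad b\in[d_0],\quad k\le l\le d.$$

The columns of $V_0$ are orthogonal because those of $\Theta$ are. They have unit norm because $X_{ll}=\sigma_l^2$. Put $V=\mathrm{Id}_{k-1}\oplus V_0$.

For $j=(a,b)$, let $s^{(j)}_l=\Theta(b,l)$. Column $j$ of $W\Sigma\operatorname{diag}(s^{(j)})V^T$ is

$$g_j=0\oplus W_0x_a/\sqrt{d_0}.$$

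This vector is nonzero and vanishes on $I$. The joint distribution of the selected indices does not depend on the signs. Take a set $J$ that is selected together with $I$ with positive probability. Since $|J|=k$, it contains some $j=(a,b)$, and the signs $s^{(j)}$ prove the first claim.

For the second claim, we perturb $V$. Fix a sign vector $s$ and a $k$-set $J$. For $V'\in\mathbb R^{n\times d}$ with orthonormal columns, let

$$U'=W(I,:)\Sigma\operatorname{diag}(s)V'(J,:)^T.$$

The function $\det(U'^TU')$ is analytic on the Stiefel manifold, which is connected because $n>d$. It is not identically zero: $W(I,:)$ has $k$ independent columns, and the rows $V'(J,:)$ can be the corresponding coordinate vectors. Its zero set is therefore nowhere dense. Hence, for every $\zeta>0$, there is $V'$ with $\|V'-V\|_2\le\zeta$ such that $U'$ has rank $k$ for all $s$ and $J$.

On the Gram matrix $V'\Sigma^2V'^T$, some $J$ is selected together with $I$ with probability at least $\theta/\binom nk$. Choose $j=(a,b)\in J$ and let $A=W\Sigma\operatorname{diag}(s^{(j)})V'^T$. Then $\|A(:,j)-g_j\|_2\le\sigma_1\zeta$, so $\|A(I,j)\|_2\le\sigma_1\zeta$. Since $U$ has full column rank, $CU^\dagger R$ maps $R^\dagger A(I,j)$ to $A(:,j)$. Thus

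$$\|CU^\dagger R\|_2\ge\frac{\min_{j'}\|g_{j'}\|_2-\sigma_1\zeta}{\|R^\dagger\|_2\,\sigma_1\zeta}.$$

The number $\|R^\dagger\|_2$ is determined by $AA^T$ and $I$, which are fixed. Letting $\zeta\to0$ completes the proof. ∎

**Remark 3.4.**

1. For $k=r=1$ the threshold is exact: an independent rule can guarantee a nonzero pivot if and only if $\sigma_1>\sigma_2+\dots+\sigma_d$.

   If this inequality holds, choose $i$ with $\sigma_1W_{i1}^2>\sum_{l>1}\sigma_lW_{il}^2$, and choose $j$ in the same way from $V$. The Cauchy–Schwarz inequality gives $A_{ij}\ne0$.

   Otherwise there are planar vectors $z_l$ of lengths $\sigma_l$ that sum to zero. Let $W$ consist of $d$ columns of a normalized Hadamard matrix. Then $X_{ll'}=\operatorname{sign}(W_{il}W_{il'})z_l^Tz_{l'}$ satisfies (3.1) for $I=\{i\}$, and the proof above applies.

2. For randomized rules, Theorem 3.3 excludes worst-case bounds on the expected error. The failure probability in the proof may be very small, so bounds that hold with high probability are not excluded.

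### 3.2. How many rows are sufficient

We use the following form of the Batson–Spielman–Srivastava theorem [1], due to Cohen, Nelson and Woodruff.

**Theorem 3.5** ([3, §4]). *There is an absolute constant $K_0\ge1$ such that, if $\|X\|_2\le1$ and $\|X\|_F^2\le h$ with $h\ge1$, one can deterministically find a diagonal matrix $S$ with at most $K_0h$ nonzero entries and $\|X^T(S^2-\mathrm{Id})X\|_2\le1/8$.*

**Lemma 3.6.** *Let $\mu>0$ and $h\ge1$ satisfy $\sum_l\sigma_l/(\sigma_l+\mu)\le h$. From $AA^T$ one can find a diagonal $S$ with at most $K_0h$ nonzero entries such that $\|S\|_2^2\le1+m/(4h)$ and*

$$\tfrac34|A|^2-\tfrac\mu4|A|\ \preceq\ A^TS^2A\ \preceq\ \tfrac54|A|^2+\tfrac\mu4|A|. \tag{3.2}$$

*Proof.* If $h\ge m$, take $S=\mathrm{Id}$. Otherwise let

$$X_0=W\big(\Sigma(\Sigma+\mu\,\mathrm{Id})^{-1}\big)^{1/2}W^T,$$

which is a function of $AA^T$. Apply Theorem 3.5 to $2^{-1/2}[X_0,\ \sqrt{h/m}\,\mathrm{Id}]$. The two diagonal blocks of the resulting estimate give

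$$\|X_0(S^2-\mathrm{Id})X_0\|_2\le\tfrac14,\qquad \|S^2-\mathrm{Id}\|_2\le\tfrac m{4h}.$$

For any $x$ we have $Ax=X_0z$, where $z=W(\Sigma^2+\mu\Sigma)^{1/2}V^Tx$. Since $\|z\|_2^2=x^T(|A|^2+\mu|A|)x$, (3.2) follows. ∎

The outer terms in (3.2) depend only on $A^TA$. The column rule can therefore certify that a set of columns is safe without knowing the selected rows. The next lemma, proved in Appendix B, finds such a set.

**Lemma 3.7.** *Let $2k<d$, $g\ge48(k+\nu_{2k})$, $\mu=N_{2k}/g$ and $H=|A|^2-\mu|A|$. From $A^TA$ one can find $J$ with $|J|=k$ such that*

$$H(J,J)\succ0,\qquad \|A-CC^\dagger A\|_2\le264\,k^2n^3F_k.$$

**Theorem 3.8.** *There is an absolute constant $K_2$ such that the following holds. If $2k<d$ and $r\ge K_2(k+\nu_{2k})$, then a deterministic independent rule with $|J|=k$ and $|I|\le r$ gives $\operatorname{rank}U=k$ and*

$$\|CU^\dagger\|_2\le K_2\sqrt{1+m/r},\qquad \|A-CU^\dagger R\|_2\le K_2\sqrt{1+m/r}\;k^2n^3F_k$$

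*for every $m\times n$ matrix with singular values $\sigma$.*

*Proof.* Take $K_2\ge50K_0$, and set $h=r/K_0$, $g=h-2k$ and $\mu=N_{2k}/g$. Then $g\ge48(k+\nu_{2k})$ and $\sum_l\sigma_l/(\sigma_l+\mu)\le2k+g=h$, so both lemmas apply. Let $I$ be the support of $S$.

By (3.2) and $H(J,J)\succ0$, every $x\ne0$ satisfies

$$\|S\|_2^2\|Ux\|_2^2\ge\|SCx\|_2^2\ge\tfrac12\|Cx\|_2^2>0.$$

Hence $U$ has rank $k$ and $\|CU^\dagger\|_2\le\sqrt2\|S\|_2$. The error bound follows, for $K_2$ large enough, from

$$A-CU^\dagger R=(\mathrm{Id}-CU^\dagger\Pi_I^T)(A-CC^\dagger A).\qquad∎$$

Theorems 3.3 and 3.8 prove (2.1). The weights $S$ appear only in the selection and the proof, so the approximation is the ordinary CURCA. We have not optimized the polynomial factor in its error.

## 4. Accuracy of the stabilized CURCA with independent selection

Truncating the core prevents the blow-up in Theorem 3.3. We now determine how accurate the resulting approximation can be.

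Call a deterministic method *admissible* if it computes $(I,J)$ from $(AA^T,A^TA)$ and the core $Z$ from $(AA^T,A^TA,U)$. This covers every deterministic independent rule followed by any weighting, truncation or other regularization based on these data.

### 4.1. A lower bound for every core

The idea is to make the selected entries of a diagonal block vanish. The method then cannot detect the sign of that block.

**Lemma 4.1.** *Let $1\le c\le r$. Take finitely many levels $(b_t,w_t)$, with $b_t>0$ and integers $w_t\ge8r$, and numbers*

$$0<s_1,\dots,s_q\le\frac{\sum_tb_tw_t}{8\sqrt{rc}}.$$

*Consider square matrices whose nonzero singular values are $s_1,\dots,s_q$ and at most $w_t$ copies of each $b_t$. For every admissible method with $|I|\le r$ and $|J|\le c$, one such matrix has $\|A-CZR\|_F^2\ge\frac12\sum_js_j^2$, and one has $\|A-CZR\|_2\ge\min_js_j$. With a single level, their order can be any $n\ge q+w_1$.*

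*Proof.* Put

$$\theta_j=\frac{s_j^2}{\sum_is_i^2},\qquad M_{jt}=\lfloor\theta_jw_t\rfloor+1,\qquad \Omega_j=\prod_t[M_{jt}].$$

Let $\mathcal H_{jt}\subset\mathbb R^{\Omega_j}$ consist of the mean-zero functions of the $t$th coordinate. For fixed $j$ these spaces are mutually orthogonal and have dimensions $M_{jt}-1\le\theta_jw_t$. Write $P_{jt}$ for their orthogonal projectors. Let $A=\bigoplus_jA_j$, padded with zeros if required, where

$$A_j=\frac{s_j}{|\Omega_j|}\mathbf 1\mathbf 1^T+\sum_tb_tO_{jt}P_{jt}$$

and each $O_{jt}$ is an orthogonal map of $\mathcal H_{jt}$. This matrix has the stated singular values. With one level, its order before padding is at most $q+w_1$.

The Gram matrices, and hence $I$ and $J$, do not depend on the $O_{jt}$. Let $I_j,J_j$ be the selected indices in block $j$. Call the block *good* if $|I_j|\le4r\theta_j$ and $|J_j|\le4c\theta_j$. Each condition fails on blocks of total weight $\sum\theta_j$ at most $1/4$, so the good blocks have weight at least $1/2$.

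We claim that the $O_{jt}$ can be chosen to make $A_j(I_j,J_j)=0$ in every good block. We may assume that $I_j$ and $J_j$ are nonempty. Note that

$$M_{jt}>\theta_jw_t\ge2\max(|I_j|,|J_j|). \tag{4.1}$$

Suppose that the $t$th coordinate takes $a$ distinct values on $I_j$. Let $f_t\in\mathcal H_{jt}$ equal $1$ at these values and $-a/(M_{jt}-a)$ elsewhere. Then

$$\|f_t\|_2^2=\frac{a|\Omega_j|}{M_{jt}-a}\le\frac{8r|\Omega_j|}{w_t}.$$

Define $g_t$ from $J_j$ in the same way, so that $\|g_t\|_2^2\le8c|\Omega_j|/w_t$. Choose $0\le\kappa_t\le w_t/(8\sqrt{rc})$ with $\sum_tb_t\kappa_t=s_j$. Then $\Delta_t=-\kappa_tf_tg_t^T/|\Omega_j|$ is a contraction on $\mathcal H_{jt}$, and its entries on $I_j\times J_j$ all equal $-\kappa_t/|\Omega_j|$.

It remains to replace $\Delta_t$ by an orthogonal map with the same selected entries. Let $\mathcal X$ and $\mathcal Y$ be the spans of the columns of $P_{jt}$ indexed by $I_j$ and $J_j$, and put $\Delta=P_{\mathcal X}\Delta_t|_{\mathcal Y}$. By (4.1), $\dim\mathcal X+\dim\mathcal Y\le\dim\mathcal H_{jt}$. So there is an isometry $\iota:\mathcal Y\to\mathcal H_{jt}\cap\mathcal X^\perp$. The map

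$$y\mapsto\Delta y+\iota(\mathrm{Id}-\Delta^T\Delta)^{1/2}y$$

is an isometry on $\mathcal Y$. Extend it to an orthogonal map $O_{jt}$. Then $O_{jt}P_{jt}$ agrees with $\Delta_t$ on $I_j\times J_j$, which proves the claim.

Let $A'$ be obtained from $A$ by negating the good blocks. The two matrices have the same Gram matrices and the same intersection, so they receive the same core $Z$. For a good $j$, the $j$th diagonal block of the approximation is

$$D_j=A_j(:,J_j)\,Z(J_j,I_j)\,A_j(I_j,:)$$

in both cases. Now $\|A_j-D_j\|_F^2+\|A_j+D_j\|_F^2\ge2s_j^2$. Summing over the good blocks proves the Frobenius bound for $A$ or $A'$. The spectral bound follows from $\max_\pm\|A_j\pm D_j\|_2\ge s_j$. ∎

**Theorem 4.2.** *Let $1\le c\le r$. For every $\sigma$ and every admissible method with $|I|\le r$ and $|J|\le c$, there is a square matrix $A$ with $\sigma_j(A)\le\sigma_j$ for all $j$ and*

$$\|A-CZR\|_F\ge e(r,c)/30.$$

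*Proof.* For $t\ge1$ take $w_t=2^{t+2}r$ and $b_t=\sigma_{2w_t}$, omitting levels with $b_t=0$. Since $2b_tw_t\ge\sum_{2w_t<l\le4w_t}\sigma_l$, we have $\sum_tb_tw_t\ge N_{16r}/2$. Put

$$\lambda=\frac{N_{16r}}{16\sqrt{rc}},\qquad s_j=\min(\sigma_j,\lambda)\quad(j\le c).$$

If $\lambda>0$, Lemma 4.1 gives a matrix with squared error at least $\frac12\sum_js_j^2$. Its singular values are dominated by $\sigma$: assign $s_j$ to index $j$, and the copies of $b_t$ to indices in $(w_t,2w_t]$. If $\lambda=0$, the same error bound is trivial. Also, the matrix $\operatorname{diag}(\sigma)$ has error at least $F_c$, because $\operatorname{rank}(CZR)\le c$.

Let $\mathcal E$ be the larger of these errors, and let $k$ count the indices $j\le c$ with $\sigma_j>\lambda$. Then

$$3\mathcal E^2\ge F_c^2+\sum_js_j^2=F_k^2+k\lambda^2.$$

The Cauchy–Schwarz inequality gives $N_k\le4\sqrt rF_k+N_{16r}$. Therefore

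$$e(r,c)\le5F_k+16\sqrt k\,\lambda\le\sqrt{843}\,\mathcal E\le30\,\mathcal E.\qquad∎$$

### 4.2. A matching weighted SCURCA

**Theorem 4.3.** *Let $1\le k\le c\le r$, $k<d$ and $\lambda=F_k/\sqrt k+N_k/\sqrt{rc}$. One can deterministically find diagonal matrices $S$ from $AA^T$ and $T$ from $A^TA$, with at most $3K_0r$ and $3K_0c$ nonzero entries respectively, such that*

$$\hat A=AT\,(SAT)^\dagger_{3\lambda}\,SA$$

*satisfies*

$$\|A-\hat A\|_2\le34\lambda,\qquad \|A-\hat A\|_F\le68\Big(F_k+\sqrt{\tfrac k{rc}}\,N_k\Big).$$

Here $\hat A=CZR$, where $I$ and $J$ are the supports of $S$ and $T$, and $Z$ is a weighted truncated pseudoinverse of $U$. The case $k=0$ of (2.2) is attained by $Z=0$. If $k\ge d$, any bases of the rows and columns give an exact CURCA. Since $e(r,c)$ is monotone in $\sigma$, minimizing over $k$ matches Theorem 4.2.

*Proof.* Write $A=A_1+E$, where $A_1=W_1\Sigma_1V_1^T$ contains the singular values larger than $\lambda$. Since $F_k^2\le k\lambda^2$,

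$$\ell:=\operatorname{rank}A_1\le2k,\qquad\|E\|_2\le\lambda,\qquad\|E\|_F^2\le2k\lambda^2.$$

Obtain $S$ from Lemma 3.6 with $\mu=N_k/r\le\lambda$ and $h=k+r$. Restricting (3.2) to the range of $V_1$ and to its orthogonal complement gives

$$\sigma_{\min}(SW_1)^2\ge\tfrac12,\qquad E^TS^2E\preceq\tfrac54(|E|^2+\mu|E|).$$

For the columns, let $X=V\operatorname{diag}(\sqrt{\phi_l})V^T$ with $\phi_l=\min\{1,\sigma_l(\sigma_l+\mu)/\lambda^2\}$. This is a function of $A^TA$, and

$$\|X\|_F^2\le k+\frac{F_k^2}{\lambda^2}+\frac{N_k^2}{r\lambda^2}\le3c.$$

Obtain $T$ from Theorem 3.5. Then $\|XT\|_2^2\le9/8$, and $\sigma_{\min}(TV_1)^2\ge7/8$ because $XV_1=V_1$. Moreover, $|E|^2+\mu|E|\preceq2\lambda^2X^2$. It follows that

$$\|SE\|_2,\ \|ET\|_2,\ \|SET\|_2\le2\lambda.$$

The rest is a truncation argument of the kind used in [2, 8]. Put

$$B=SAT,\qquad G=SET,\qquad P=W_1(SW_1)^\dagger,\qquad Q=(V_1^TT)^\dagger V_1^T,$$

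with $P=Q=0$ if $\ell=0$. Then $\|P\|_2,\|Q\|_2\le\sqrt2$ and

$$A_1=P(B-G)Q,\qquad AT=PB+E_c,\qquad SA=BQ+E_r.$$

Here $E_c=ET-PG$ and $E_r=SE-GQ$ have spectral norm at most $5\lambda$.

Let $B_\epsilon$ be the truncation of $B$ at $\epsilon=3\lambda$. Expanding $\hat A$ gives

$$\hat A-A_1=P(B_\epsilon-B+G)Q+PBB_\epsilon^\dagger E_r+E_cB_\epsilon^\dagger BQ+E_cB_\epsilon^\dagger E_r.$$

Thus $\|\hat A-A_1\|_2\le(10+10\sqrt2+25/3)\lambda\le33\lambda$. Since $\sigma_{\ell+1}(B)\le\|G\|_2<\epsilon$, the matrix $\hat A-A_1$ has rank at most $2\ell\le4k$. Adding the bounds for $E$ proves both claims. ∎

**Corollary 4.4.** *Let $3K_0k\le c\le r\le n/16$. Consider admissible methods on $n\times n$ matrices with $|I|\le r$ and $|J|\le c$. The smallest factor that such a method can guarantee, relative to the best rank-$k$ error, is*

$$\Theta\Big(1+\sqrt{\tfrac{kn}{rc}}\Big)\ \text{ in the Frobenius norm},\qquad \Theta\Big(\tfrac n{\sqrt{rc}}\Big)\ \text{ in the spectral norm}.$$

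*Proof.* Apply Lemma 4.1 with the single level $b_1=1$, $w_1=n-k$ and with $s_1=\dots=s_k=w_1/(8\sqrt{rc})\ge1$. The resulting matrices have $\sigma_{k+1}\le1$ and $F_k\le\sqrt{w_1}$. The two factors are therefore at least $\frac1{16}\sqrt{kn/(rc)}$ and $n/(16\sqrt{rc})$. The identity matrix shows that the Frobenius factor is also at least $\sqrt{15/16}$.

For the upper bounds, use Theorem 4.3 with $r'=\lfloor r/(3K_0)\rfloor$ and $c'=\lfloor c/(3K_0)\rfloor$, or an exact CURCA if $d\le c'$. The Frobenius bound follows from $N_k\le\sqrt nF_k$. For the spectral bound, use $c'$ in place of $k$ in that theorem, which gives $\lambda\le2\sigma_{k+1}n/\sqrt{r'c'}$. ∎

**Remark 4.5.**

1. A constant Frobenius factor requires $rc=\Omega(kn)$. With $O(k)$ columns, this means $\Omega(n)$ rows. Oversampling both sides, with weights and truncation, needs only $O(\sqrt{kn})$ indices.
2. The spectral factor is the product $\sqrt{n/r}\sqrt{n/c}$. Dependent selection avoids this product, since [16] gives the factor $(k+1)\sqrt n$ without oversampling.
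3. Unlike Theorem 3.3, the lower bounds of this section use repeated singular values and are proved only for deterministic methods.

## 5. Illustration for algebraic decay

Let $\sigma_j=j^{-\alpha}$ for $j\le d$, with $d\ge8k$. Comparing sums with integrals shows that $\nu_{k-1}$ and $\nu_{2k}$ have the same order, which is at least that of $k$. Hence (2.1) determines the required number of rows, up to constants depending on $\alpha$.

| Decay | Order of $r_*(\sigma,k)$ |
|---|---|
| $\alpha>1$ | $k$ |
| $\alpha=1$ | $k\log^2(d/k)$ |
| $1/2<\alpha<1$ | $k\,(d/k)^{2-2\alpha}$ |
| $\alpha=1/2$ | $d/\log(d/k)$ |
| $0\le\alpha<1/2$ | $d$ |

In the range $1/2<\alpha<1$, the best rank-$k$ error tends to zero uniformly in $d$. Yet no amount of oversampling that depends only on $k$ makes independent selection safe. For example, $\alpha=3/4$ requires order $\sqrt{kd}$ rows, whereas $k$ rows chosen from $C$ give a nonsingular intersection whenever $C$ has rank $k$.

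Regularization does not remove the dependence on $d$ for deterministic rules. In the same range of $\alpha$, suppose that $c\le d/2$ and $\sqrt{rc}\le d^{1-\alpha}$. Then every term in the minimum (2.2) is bounded below by a constant. By Theorem 4.2, no admissible method improves on the zero approximation by more than a constant factor in the worst case.

## 6. Conclusion

With $k$ independently selected columns, the number of rows needed to guarantee a full-rank intersection lies between constant multiples of $k+\nu_{k-1}$ and $k+\nu_{2k}$. For algebraic decay, oversampling proportional to $k$ suffices exactly when the singular values are summable. For deterministic rules, the nuclear norm of the residual also limits every core computed from the intersection and the Gram matrices. These results give a worst-case justification, against all independent rules, for the advice in [12] to choose the rows from the selected columns.

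We leave open whether $\nu_{2k}$ can be replaced by $\nu_{k-1}$ in Theorem 3.8, and how many rows a randomized rule needs when a fixed failure probability is allowed.

## Appendix A. A basis with small submatrices

We prove Lemma 3.1. Its first part follows the ideas of [11], and its second part those of [14].

Let $s=\lfloor\eta M\rfloor$, so that $s\ge r$ and $s\ge\eta M/2$. Take $B=B_0O$, where $B_0$ is an orthonormal basis of $\mathbf 1^\perp$ and $O$ is Haar orthogonal. For fixed unit vectors $y,z$, the spherical cap bound gives

$$\mathbb P(|y^TBz|>1/16)\le2e^{-(M-1)/512}.$$

The norm of an $s\times s$ submatrix is at most twice the maximum of its bilinear form over two $1/4$-nets, each of size at most $9^s$. So the probability that some such submatrix has norm above $1/8$ is at most

$$2(9eM/s)^{2s}e^{-(M-1)/512}.$$

This is less than one for all $M\ge1/\eta$ when $\eta$ is small enough. Fix $B$ whose $s\times s$ submatrices all have norm at most $1/8$. Write $B_I=B(I,:)$, and note that

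$$B_IB_I^T=\mathrm{Id}-\mathbf 1\mathbf 1^T/M\succeq\tfrac34\mathrm{Id}.$$

For the first part, let $w=B_I^Ty$. Its $s$ entries of largest magnitude have Euclidean norm at most $\|y\|_2/8$. The remaining entries have Euclidean norm at most $\|w\|_1/\sqrt s$. Since $\|w\|_2\ge\frac{\sqrt3}2\|y\|_2$, we obtain

$$\|B_I^Ty\|_1\ge\tfrac12\sqrt s\,\|y\|_2.$$

The left side is the support function of $B_I[-1,1]^{M-1}$. This convex set therefore contains the Euclidean ball of radius $\sqrt s/2$. Hence $B_Iz=\mathbf 1$ has a solution with $\|z\|_\infty\le2\sqrt{r/s}\le3\sqrt{r/(\eta M)}$.

For the second part, let $D=\operatorname{diag}(\sqrt{\delta_l})$. Let $Q$ be the orthogonal projector onto the row space of $B_ID$, and put $P=\mathrm{Id}-Q$. Then

$$Q_{ll}\le\frac{\delta_l\|B(I,l)\|_2^2}{\frac34\min_j\delta_j}\le\frac18.$$

With $\circ$ denoting the entrywise product, row $l$ of $Q\circ Q$ sums to $Q_{ll}$. Thus the absolute row sums of

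$$\mathrm{Id}-P\circ P=2\operatorname{diag}(Q_{ll})-Q\circ Q$$

are at most $3/8$. By the Neumann series, $(P\circ P)u=\mathbf 1$ has a solution with $\|u-\mathbf 1\|_\infty\le3/5$, so $u>0$. The matrix $Y=DP\operatorname{diag}(u)PD$ is positive semidefinite, has diagonal $\delta$, and satisfies $B_IY=0$. ∎

## Appendix B. Selection of the columns

We first need a consequence of the barrier argument in [13, Proposition 3.4], for which we include a proof.

**Lemma B.1.** *Let $L>0$ and $k\ge1$. Suppose that the symmetric matrix $H_0\in\mathbb R^{n\times n}$ satisfies $H_0\succ-L\,\mathrm{Id}$ and $\operatorname{tr}\big(H_0(H_0+L\,\mathrm{Id})^{-1}\big)\ge k$. Then $H_0(J_0,J_0)\succeq(L/n)\mathrm{Id}$ for some $J_0$ with $|J_0|=k$.*

*Proof.* Put $\phi=\operatorname{tr}(H_0+L\,\mathrm{Id})^{-1}$, so that $L\phi\le n-k$.

Suppose that $G\succ0$ has order at least two and $\operatorname{tr}G^{-1}\le\phi$. Then $G'=G-\phi^{-1}\mathrm{Id}\succ0$. Let $\beta_l$ be the eigenvalues of $B=G'^{-1}$. The Cauchy–Schwarz inequality gives

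$$(\operatorname{tr}B)^2\le\sum_l\frac{\beta_l}{1+\beta_l/\phi}\sum_l\beta_l(1+\beta_l/\phi)\le\phi\operatorname{tr}B+\operatorname{tr}B^2.$$

Some index $i$ satisfies $(B^2)_{ii}/B_{ii}\ge\operatorname{tr}B^2/\operatorname{tr}B$. Deleting it from $G'$ leaves a positive definite matrix whose inverse has trace $\operatorname{tr}B-(B^2)_{ii}/B_{ii}\le\phi$.

Start from $H_0+L\,\mathrm{Id}$ and repeat this step $n-k$ times. The result is $H_0(J_0,J_0)-b\,\mathrm{Id}$ with $b=(n-k)/\phi-L\ge0$. Its eigenvalues are at least $1/\phi\ge L/n$. ∎

We also use a standard consequence of the maximal volume principle. If $Y\in\mathbb R^{p\times q}$ has rank $q$, then some set $J$ of $q$ rows satisfies

$$\sigma_{\min}(Y(J,:))\ge\sigma_{\min}(Y)/\sqrt{pq}. \tag{B.1}$$

Indeed, when $|\det Y(J,:)|$ is maximal, all entries of $YY(J,:)^{-1}$ have magnitude at most one.

*Proof of Lemma 3.7.* We first find a set on which $H$ is positive definite. We then modify it to capture the largest singular values.

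Put $L=F_{2k}^2/(6k)$. The assumption on $g$ gives

$$\frac\mu{\sqrt L}=\frac{\sqrt{6k\nu_{2k}}}g\le\frac1{16},\qquad \frac{\mu N_{2k}}L=\frac{6k\nu_{2k}}g\le\frac k8.$$

Let $\tilde\sigma_l=\min(\sigma_l,\sqrt{3L})$ and $H_0=V\operatorname{diag}(\tilde\sigma_l^2-\mu\tilde\sigma_l)V^T$. Then $H\succeq H_0\succ-L\,\mathrm{Id}$ and $\|H_0\|_2\le3L$.

Write $\psi(x)=x/(x+L)$. We have $\sum_l\psi(\tilde\sigma_l^2)\ge3k/2$. Indeed, if $\sigma_{2k}^2\ge3L$, the first $2k$ terms equal $3/4$. Otherwise the terms with $l>2k$ sum to at least $F_{2k}^2/(4L)=3k/2$. For $s\ge0$,

$$\psi(s^2)-\psi(s^2-\mu s)=\frac{\mu sL}{(s^2+L)(s^2+L-\mu s)}\le\frac{2\mu s}{s^2+L}\le\min\Big\{\frac\mu{\sqrt L},\frac{2\mu s}L\Big\}.$$

Use the first bound for $l\le2k$ and the second for $l>2k$. The total loss is at most $k/8+k/4$, so $\operatorname{tr}\psi(H_0)\ge k$. Lemma B.1 now gives $J_0$ with $H_0(J_0,J_0)\succeq(L/n)\mathrm{Id}$.

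Next, put $\Lambda=44kn^2L$, and let $\ell$ count the indices $l\le k$ with $\sigma_l^2\ge4\Lambda$. Let $V_1$ contain $\ell$ leading eigenvectors of $A^TA$. Then

$$H\succeq H_0+\Lambda V_1V_1^T,\qquad \sigma_{\ell+1}\le\max(\sigma_{k+1},2\sqrt\Lambda)\le6nF_k.$$

If $\ell=0$, the set $J=J_0$ proves the lemma, so assume $\ell\ge1$.

Set $\delta=1/(10\sqrt{kn^3})$. Use the SVD of $V_1(J_0,:)$ to split the range of $V_1$ orthogonally as $\mathcal Y\oplus\mathcal Y'$, where $\mathcal Y$ corresponds to singular values at most $\delta$. Let $Y$ be an orthonormal basis of $\mathcal Y$. By (B.1), choose $J_1$ of size $\dim\mathcal Y$ with $\sigma_{\min}(Y(J_1,:))\ge1/\sqrt{kn}$. If $\mathcal Y=0$, take $J_1=\emptyset$.

Let $x=x_0+x_1\ne0$, with $x_i$ supported on $J_i$. Then $\|x_1\|_2^2\le2kn(\|Y^Tx\|_2^2+\delta^2\|x_0\|_2^2)$, which gives

$$\Lambda\|V_1^Tx\|_2^2\ge22nL\|x_1\|_2^2-0.44\frac Ln\|x_0\|_2^2.$$

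We also have

$$x^TH_0x\ge\frac Ln\|x_0\|_2^2-6L\|x_0\|_2\|x_1\|_2-3L\|x_1\|_2^2\ge\frac L{2n}\|x_0\|_2^2-21nL\|x_1\|_2^2.$$

Adding these inequalities shows that $H$ is positive definite on $J_0\cup J_1$.

For $v=y+y'\in\mathcal Y\oplus\mathcal Y'$ we have $\|v(J_0)\|_2\ge\delta\|y'\|_2$ and $\|v(J_1)\|_2\ge\|y\|_2/\sqrt{kn}-\|y'\|_2$. Hence

$$\|v\|_2\le3\sqrt{kn}\,\delta^{-1}\|v(J_0\cup J_1)\|_2=30kn^2\|v(J_0\cup J_1)\|_2.$$

Applying (B.1) to $V_1(J_0\cup J_1,:)$ gives an $\ell$-set $J_2\subset J_0\cup J_1$ with $\|V_1(J_2,:)^{-1}\|_2\le43k^2n^2$. Extend $J_2$ to a $k$-set $J\subset J_0\cup J_1$. Then $H(J,J)\succ0$.

Finally, $P=\Pi_{J_2}V_1(J_2,:)^{-T}V_1^T$ satisfies $V_1^TP=V_1^T$, and the columns of $AP$ lie in the range of $C$. Therefore

$$\|A-CC^\dagger A\|_2\le\|A(\mathrm{Id}-V_1V_1^T)(\mathrm{Id}-P)\|_2\le44k^2n^2\sigma_{\ell+1}\le264k^2n^3F_k.$$

Every step of the selection used only $A^TA$. ∎
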